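# A counting proof of the derandomization theorem for tail mean excesses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The derandomization theorem of Daouia, Hachem and Stupfler gives the joint limit law of empirical mean excesses, an empirical Expected Shortfall and the order statistic serving as their threshold. It applies to increasing transformations with continuous, regularly varying derivatives, and it assumes joint convergence at deterministic thresholds together with two normalization conditions. We give a short proof of the whole theorem. The statistics with random and deterministic thresholds are expressed as two partial sums of the same sequence, and we count the terms by which these sums differ. Beyond calculus and basic facts on weak convergence, only the uniform convergence theorem for regularly varying functions is used. The continuity and nondegeneracy assumptions on the limit turn out to be unnecessary. We also recover, under its original assumptions, the same authors' central limit theorem for independent heterogeneous heavy-tailed data.

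**MSC 2020 subject classifications:** 62G30, 62G32

**Keywords:** Derandomization, Expected Shortfall, Heavy tails, Hill estimator, Order statistics

## 1 Background and contribution

### 1.1 Derandomization by counting

Consider real-valued random variables $X_1^{(n)},\ldots,X_n^{(n)}$ with an arbitrary joint distribution and order statistics $X_{1:n}^{(n)}\le\cdots\le X_{n:n}^{(n)}$. Ties are allowed. Throughout, $k=k(n)$ is a sequence of integers with $k\to\infty$ and $k/n\to0$, and $T_n=X_{n-k:n}^{(n)}$. For a function $f$ and a threshold $u$, put

$$\widehat e_f(u)=\frac1k\sum_{i=1}^n\big(f(X_i^{(n)})-f(u)\big)\mathbb 1\{X_i^{(n)}>u\}.$$

The statistics of interest are the empirical mean $f$-excess $\widehat e_f(T_n)$, which is the estimator of Hill [1975] when $f=\log$, and the empirical $f$-Expected Shortfall

$$\widehat{\mathrm{ES}}_f=\widehat e_f(T_n)+f(T_n)=\frac1k\sum_{i=1}^kf(X_{n-i+1:n}^{(n)}).$$

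For deterministic $u$, their population versions are $e_f(u)=\mathbb E(\widehat e_f(u))$ and $\mathrm{ES}_f(u)=e_f(u)+f(u)$. The dependence on $n$ and $k$ is left implicit.

Derandomization deduces the behavior of these statistics from that of the ordinary sum $\widehat e_f(u_n)$, where $u_n\to\infty$ is positive and deterministic. To state the result, let

$$\widehat{\overline F}_n(x)=\frac1n\sum_{i=1}^n\mathbb 1\{X_i^{(n)}>x\},\qquad \overline F_n(x)=\mathbb E\big(\widehat{\overline F}_n(x)\big),\qquad u_n(t)=\Big(1+\frac t{\sqrt k}\Big)u_n,$$

and, given functions $f_1,\ldots,f_d$, define

$$\Theta_{j,n}=\sqrt k\left(\frac{\widehat e_{f_j}(u_n)}{e_{f_j}(u_n)}-1\right),\quad \Psi_n(t)=\sqrt k\left(\frac{\widehat{\overline F}_n(u_n(t))}{\overline F_n(u_n(t))}-1\right),\quad \Delta_n(t)=\sqrt k\left(\frac{k/n}{\overline F_n(u_n(t))}-1\right).$$

An eventually positive measurable function $h$ is regularly varying with index $\alpha$ if $h(sx)/h(x)\to s^\alpha$ as $x\to\infty$, for each $s>0$.

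**Theorem 1.1** (Derandomization theorem, after Daouia et al. [2026]). *Let $f_1,\ldots,f_d$ be increasing and continuously differentiable near infinity, with regularly varying derivatives. Assume that, for some random vector $(\Theta_1,\ldots,\Theta_d,\Psi)$ and constants $c_1,\ldots,c_d,C_1>0$ and $C_2\in\mathbb R$:*

- *(A1) $(\Theta_{1,n},\ldots,\Theta_{d,n},\Psi_n(t))\xrightarrow{\mathrm d}(\Theta_1,\ldots,\Theta_d,\Psi)$ for each $t\in\mathbb R$;*
- *(A2) $\Delta_n(t)\to C_1t+C_2$ for each $t\in\mathbb R$;*
- *(A3) $e_{f_j}(u_n)/(u_nf_j'(u_n))\to c_j$ for each $j$.*

*Set $Q=(\Psi-C_2)/C_1$.*

*(i) For each $j$,*

$$\widehat e_{f_j}(T_n)=\widehat e_{f_j}(u_n)-u_nf_j'(u_n)\left(\frac{T_n}{u_n}-1\right)+\mathrm o_{\mathbb P}\left(\frac{u_nf_j'(u_n)}{\sqrt k}\right).$$

*(ii) One has*

$$\sqrt k\left(\frac{\widehat e_{f_1}(T_n)}{e_{f_1}(u_n)}-1,\ldots,\frac{\widehat e_{f_d}(T_n)}{e_{f_d}(u_n)}-1,\frac{T_n}{u_n}-1\right)\xrightarrow{\mathrm d}\left(\Theta_1-\frac Q{c_1},\ldots,\Theta_d-\frac Q{c_d},Q\right).$$

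*(iii) Let $d=2$, $f=f_1$ and $g=f_2$. If $g(x)\to\infty$ as $x\to\infty$ and $g'$ has index $b-1$ with $b\ge0$, then*

$$\sqrt k\left(\frac{\widehat e_f(T_n)}{e_f(u_n)}-1,\frac{\widehat{\mathrm{ES}}_g}{\mathrm{ES}_g(u_n)}-1,\frac{T_n}{u_n}-1\right)\xrightarrow{\mathrm d}\left(\Theta_1-\frac Q{c_1},\frac{bc_2\Theta_2}{1+bc_2},Q\right).$$

**Remark 1.1** (On the assumptions). These are all the conclusions of Theorem 1.1 in Daouia et al. [2026], under slightly weaker hypotheses. That theorem requires (A1) at the thresholds $(1+\varepsilon_n)u_n$ for every sequence $\varepsilon_n\to0$, whereas only $\varepsilon_n=t/\sqrt k$ appears here. It also requires the limit to be nondegenerate with continuous marginals.

The idea of the proof is to start from the Expected Shortfall rather than the mean excess. List the numbers $f(X_i^{(n)})-f(u_n)$ from the largest observation downwards, and let $N$ be the number of observations above $u_n$. The first $k$ entries add up to $k(\widehat{\mathrm{ES}}_f-f(u_n))$, and the first $N$ add up to $k\,\widehat e_f(u_n)$. The two sums differ by $|N-k|$ entries, each of size at most $|f(T_n)-f(u_n)|$. This single bound serves for all three parts of the theorem.

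### 1.2 Comparison with earlier work

The comparison of sums above random and deterministic thresholds goes back at least to Hsing [1991], who treated the Hill estimator for dependent data with a common marginal distribution. Stupfler [2019] obtained a representation of general average excesses for i.i.d. data. Scheffel et al. [2025, Lemma C.1] gave a derandomization device for stationary series, which they derive from a separate inversion lemma (Lemma C.2 therein). The formulation for arbitrary arrays is due to Daouia et al. [2026].

Neither of our two main ingredients is new in itself. Rewriting an event about an order statistic as an event about a count is the classical route to limit laws for sample quantiles; see for instance Koenker [2005]. The counting bound, inequality (2) below, is an empirical case of an inequality for integrated quantiles in Wei and Zitikis [2022, Corollary 2.1]. They apply it to the Expected Shortfall at a fixed level, following Brazauskas et al. [2008]. We prove the case we need directly.

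Our contribution is to show that these two observations yield the entire theorem with almost no further work:

- The mean excess is never written as an integral of $\widehat{\overline F}_nf'$, and $\widehat{\overline F}_n$ is never estimated at a random point or over an interval. The remainder is controlled through the one count $N$.
- One identity between events gives both the tightness of the normalized threshold and its joint limit law.
- Ties, atoms of the limit and the boundary case $b=0$ need no separate argument.
- The threshold term cancels exactly in the Expected Shortfall, so the remainder is of order $1/k$ on the scale $u_nf'(u_n)$; see (4).

The proofs of Daouia et al. [2026] are in a supplementary file that we could not consult. We therefore offer no line-by-line comparison with them, and our claim to simplicity rests on the points above.

Section 2 states the application to heterogeneous data. Appendix A contains the complete proof of Theorem 1.1 and does not depend on Section 2. Appendix B proves the application.

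## 2 Application to heterogeneous independent data

### 2.1 Model and assumptions

We recall the model of Daouia et al. [2026]. Let $\overline F$ be a survival function that is regularly varying with index $-1/\gamma<0$, and let $U(z)=\inf\{x:1/\overline F(x)\ge z\}$. The limits in the first three conditions are required along every sequence $u_n\to\infty$ with $n\overline F(u_n)\to\infty$. Write

$$S(x)=x^{-1/\gamma},\qquad S_n(x)=\frac{\overline F_n(u_nx)}{\overline F(u_n)},\qquad R_n(x,y)=\sum_{i=1}^n\frac{\mathbb P(X_i^{(n)}>u_nx)\,\mathbb P(X_i^{(n)}>u_ny)}{n\overline F(u_n)}.$$

- $\mathcal H_2$: For each $n$ the $X_i^{(n)}$ are independent. For some function $R$ and all $x,y>0$, one has $S_n(x)\to S(x)$ and $R_n(x,y)\to R(S(x),S(y))$.
- $\mathcal I(a)$: For some $\varepsilon>0$, $\int_1^\infty|S_n(x)-S(x)|\,x^{a-1+\varepsilon}\,\mathrm dx\to0$.
- $\mathcal J$: For some $\varepsilon>0$, $\int_1^\infty|S_n(x)-S(x)|\,x^{-1}(1+(\log x)^{1+\varepsilon})\,\mathrm dx\to0$.
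- $\mathcal C_2$: For some $\rho\le0$ and a measurable function $A$ of constant sign vanishing at infinity,
$$\forall x>0,\quad\lim_{z\to\infty}\frac1{A(z)}\left(\frac{U(zx)}{U(z)}-x^\gamma\right)=x^\gamma\int_1^xs^{\rho-1}\,\mathrm ds.$$

### 2.2 Asymptotic normality of the mean excesses

The next result is Theorem 2.1 of Daouia et al. [2026]. Its proof is a standard verification of (A1)–(A3), included so that the passage to Gaussian limits is also self-contained. Define

$$I_1(a)=\int_1^\infty x^{a-1}R(S(x),1)\,\mathrm dx,\qquad I_2(a,b)=\int_{[1,\infty)^2}x^{a-1}y^{b-1}R(S(x),S(y))\,\mathrm dx\,\mathrm dy.$$

**Theorem 2.1** (Gaussian limit under heterogeneity). *Let $f_1,\ldots,f_d$ be increasing and continuously differentiable near infinity, with $f_j'$ regularly varying of index $a_j-1$, where $a_j\ge0$. Put $a=\max_ja_j$, $\beta_j=1-a_j\gamma$ and $u_n=U(n/k)$. Assume $\mathcal H_2$, $\mathcal I(2a)$, $\mathcal C_2$, $2a\gamma<1$, $\sqrt kA(n/k)=\mathrm O(1)$ and, for some $\mu\in\mathbb R$,*

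$$\mathcal B(\mu):\qquad\forall t\in\mathbb R,\quad\sqrt k\left(\frac{\overline F_n(u_n(t))}{\overline F(u_n(t))}-1\right)\to\mu.$$

*Then the vector on the left in Theorem 1.1(ii) has a Gaussian limit with mean $(-\beta_1\mu,\ldots,-\beta_d\mu,\gamma\mu)$ and covariance matrix $\Sigma$ given, for $j,\ell\le d$, by*

$$\Sigma_{j,\ell}=\frac1{1-(a_j+a_\ell)\gamma}+a_ja_\ell\gamma^2-\beta_j\beta_\ell\left(\frac{I_2(a_j,a_\ell)}{\gamma^2}-\frac{I_1(a_j)+I_1(a_\ell)}\gamma+R(1,1)\right),$$

$$\Sigma_{j,d+1}=a_j\gamma^2-\gamma\beta_j\left(\frac{I_1(a_j)}\gamma-R(1,1)\right),\qquad\Sigma_{d+1,d+1}=\gamma^2(1-R(1,1)).$$

*Condition $\mathcal J$ may replace $\mathcal I(0)$ when $a=0$ and $\sup_{x\ge1}|xf_j'(zx)/f_j'(z)-1|\to0$ as $z\to\infty$ for each $j$.*

**Remark 2.1** (On the case $R(1,1)=1$). In this model $\Psi$ has variance $1-R(1,1)$, which vanishes when $R(1,1)=1$. Since Theorem 1.1 allows atoms, this case is covered by the same proof.

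## A Proof of Theorem 1.1

We use the uniform convergence theorem [de Haan and Ferreira, 2006, Theorem B.1.4]: if $h$ is regularly varying with index $\alpha$, then $h(sx)/h(x)\to s^\alpha$ uniformly for $s$ in compact subsets of $(0,\infty)$.

Write $Q_n=\sqrt k(T_n/u_n-1)$, $\boldsymbol\Theta_n=(\Theta_{j,n})_{j\le d}$ and $\boldsymbol\Theta=(\Theta_j)_{j\le d}$. Inequalities between vectors are componentwise.

**Step 1 (The threshold).** One has $T_n\le x$ exactly when at most $k$ observations exceed $x$. Hence, for fixed $t$ and large $n$,

$$\{Q_n\le t\}=\{\widehat{\overline F}_n(u_n(t))\le k/n\}=\{\Psi_n(t)\le\Delta_n(t)\}.$$

By (A1), (A2) and Slutsky's lemma,

$$\mathbb P(\boldsymbol\Theta_n\le\boldsymbol\theta,\,Q_n\le t)\to\mathbb P(\boldsymbol\Theta\le\boldsymbol\theta,\,\Psi\le C_1t+C_2)=\mathbb P(\boldsymbol\Theta\le\boldsymbol\theta,\,Q\le t)$$

whenever no coordinate of $(\boldsymbol\theta,t)$ is an atom of the corresponding coordinate of $(\boldsymbol\Theta,Q)$. Such points are dense and distribution functions are monotone, so

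$$(\boldsymbol\Theta_n,Q_n)\xrightarrow{\mathrm d}(\boldsymbol\Theta,Q).\tag{1}$$

In particular $Q_n=\mathrm O_{\mathbb P}(1)$ and $T_n/u_n\to1$ in probability. Fix a half-line on which all the $f_j$ are increasing and continuously differentiable. From now on we work on the event that it contains $u_n$ and $T_n$, whose probability tends to 1.

**Step 2 (The count).** Let $f$ be any of the $f_j$. Put $N=n\widehat{\overline F}_n(u_n)$ and $y_i=f(X_{n-i+1:n}^{(n)})-f(u_n)$, so that

$$\widehat{\mathrm{ES}}_f-f(u_n)=\frac1k\sum_{i=1}^ky_i\qquad\text{and}\qquad\widehat e_f(u_n)=\frac1k\sum_{i=1}^Ny_i.$$

If $k<i\le N$, then $u_n<X_{n-i+1:n}^{(n)}\le T_n$. If $N<i\le k$, then $T_n\le X_{n-i+1:n}^{(n)}\le u_n$. Each of the $|N-k|$ terms appearing in only one sum thus satisfies $|y_i|\le|f(T_n)-f(u_n)|$, and

$$\big|\widehat{\mathrm{ES}}_f-f(u_n)-\widehat e_f(u_n)\big|\le\left|\frac Nk-1\right|\,|f(T_n)-f(u_n)|.\tag{2}$$

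The first factor is $\mathrm O_{\mathbb P}(1/\sqrt k)$, because $N/k=(\sqrt k+\Psi_n(0))/(\sqrt k+\Delta_n(0))$. For the second, the mean value theorem and the uniform convergence theorem give

$$f(T_n)-f(u_n)=f'(u_n)(T_n-u_n)(1+\mathrm o_{\mathbb P}(1))=\frac{u_nf'(u_n)}{\sqrt k}\,(Q_n+\mathrm o_{\mathbb P}(1)).\tag{3}$$

Therefore

$$\widehat{\mathrm{ES}}_f=f(u_n)+\widehat e_f(u_n)+\mathrm O_{\mathbb P}\left(\frac{u_nf'(u_n)}k\right).\tag{4}$$

**Step 3 (Conclusion).** Subtracting $f(T_n)$ from (4) and using (3) proves (i). By (i) and (A3),

$$\sqrt k\left(\frac{\widehat e_{f_j}(T_n)}{e_{f_j}(u_n)}-1\right)=\Theta_{j,n}-\frac{Q_n}{c_j}+\mathrm o_{\mathbb P}(1),\tag{5}$$

so (ii) follows from (1). Similarly, (4) and (A3) give

$$\sqrt k\left(\frac{\widehat{\mathrm{ES}}_g}{\mathrm{ES}_g(u_n)}-1\right)=\frac{r_n}{1+r_n}\,(\Theta_{2,n}+\mathrm o_{\mathbb P}(1)),\qquad\text{where } r_n=\frac{e_g(u_n)}{g(u_n)}.\tag{6}$$

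Since $g\to\infty$, L'Hôpital's rule yields $g(2x)/g(x)\to2^b$. With the uniform convergence theorem, we recover Karamata's relation

$$\frac{xg'(x)}{g(x)}=\frac{g(2x)/g(x)-1}{\int_1^2g'(sx)/g'(x)\,\mathrm ds}\to\frac{2^b-1}{\int_1^2s^{b-1}\,\mathrm ds}=b.$$

Hence $r_n\to bc_2$ by (A3), and (iii) follows from (1), (5) and (6). ∎

## B Proof of Theorem 2.1

We use four standard facts.

- *Potter's bound.* If $h$ is regularly varying with index $\alpha$ and $\eta>0$, then $h(zx)/h(z)\le2x^{\alpha+\eta}$ for all $x\ge1$ once $z$ is large [de Haan and Ferreira, 2006, Proposition B.1.9].
- *Local uniformity.* The convergence in $\mathcal C_2$ is uniform on compact subsets of $(0,\infty)$ [de Haan and Ferreira, 2006, Theorem 2.3.9].
- *Pratt's lemma.* If $0\le h_n\le H_n$, $h_n\to h$ pointwise, and $H_n\to H$ pointwise and in $L^1$, then $\int h_n\to\int h$ [Pratt, 1960].
- *Lyapunov's theorem.* Consider an array of centered random vectors, independent within rows. If the row sums of their covariance matrices converge to $\Gamma$, and the row sums of their absolute moments of some order $2+\eta>2$ converge to 0, then the row sums of the vectors converge in distribution to $\mathcal N(0,\Gamma)$. The matrix $\Gamma$ may be singular. This is a special case of van der Vaart [1998, Proposition 2.27].

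**Step 1 (Condition (A2)).** Let $z_n(s)=(1+s/\sqrt k)\,n/k$. Local uniformity and $\sqrt kA(n/k)=\mathrm O(1)$ give

$$U(z_n(s))/u_n=1+(\gamma s+\mathrm o(1))/\sqrt k.$$

If $s<t/\gamma<s'$, then eventually $U(z_n(s))<u_n(t)<U(z_n(s'))$. By the definition of $U$, this implies $z_n(s)\le1/\overline F(u_n(t))<z_n(s')$. Thus

$$\sqrt k\left(\frac{k/n}{\overline F(u_n(t))}-1\right)\to\frac t\gamma.$$

Together with $\mathcal B(\mu)$, this proves (A2) with $C_1=1/\gamma$ and $C_2=-\mu$. It also shows that $m_n:=n\overline F(u_n)\sim k$, so the conditions of Section 2.1 apply to $(u_n)$, and that $n\overline F_n(u_n(t))\sim k$ for each $t$.

By independence, the number of observations above $u_n$ has variance $\mathrm O(k)$. The number between $u_n$ and $u_n(t)$ has variance at most $n|\overline F_n(u_n(t))-\overline F_n(u_n)|=\mathrm o(k)$. Hence $\Psi_n(t)=\Psi_n(0)+\mathrm o_{\mathbb P}(1)$, and (A1) need only be checked at $t=0$.

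**Step 2 (An envelope).** Put $w_{j,n}(x)=f_j'(u_nx)/f_j'(u_n)$, which converges to $x^{a_j-1}$.

- Under $\mathcal I(2a)$, choose $\eta>0$ with $(a+\eta)(2+\eta)<\min(2a+\varepsilon,1/\gamma)$, and set $w(x)=2x^{a+\eta-1}$.
- Under $\mathcal J$, set $\eta=\varepsilon$ and $w(x)=2/x$.

For large $n$ we have $w_{j,n}\le w$ on $[1,\infty)$, by Potter's bound in the first case and by assumption in the second. Let $W(x)=\int_1^xw$ and $v=w(1+W^{1+\eta})$. Then $v(x)$ is bounded by a multiple of $x^{(a+\eta)(2+\eta)-1}$ in the first case, and of $x^{-1}(1+(\log x)^{1+\varepsilon})$ in the second. In both cases,

$$\int_1^\infty vS<\infty\qquad\text{and}\qquad\int_1^\infty v\,|S_n-S|\to0.\tag{7}$$

**Step 3 (Conditions (A1) and (A3)).** On $[1,\infty)$, let $\nu_{j,n}(\mathrm dx)=w_{j,n}(x)\,\mathrm dx$ for $j\le d$, and let $\nu_{d+1,n}$ be the Dirac mass at 1. Set

$$Y_{i,j}=\int\mathbb 1\{X_i^{(n)}>u_nx\}\,\nu_{j,n}(\mathrm dx).$$

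Then $\sum_iY_{i,j}=k\,\widehat e_{f_j}(u_n)/(u_nf_j'(u_n))$ for $j\le d$, and $\sum_iY_{i,d+1}=n\widehat{\overline F}_n(u_n)$. By Fubini's theorem,

$$\frac1{m_n}\sum_i\mathbb E(Y_{i,j})=\int S_n\,\mathrm d\nu_{j,n},$$

$$\frac1{m_n}\sum_i\operatorname{Cov}(Y_{i,j},Y_{i,\ell})=\iint\big(S_n(x\vee y)-R_n(x,y)\big)\,\nu_{j,n}(\mathrm dx)\,\nu_{\ell,n}(\mathrm dy).$$

The integrands are nonnegative and converge pointwise by $\mathcal H_2$. In the single Lebesgue integrals they are dominated by $wS_n$, and in the double ones by $w(x)w(y)S_n(x\vee y)$. These bounds converge in $L^1$ by (7), because $w\le v$, $wW\le v$ and

$$\iint w(x)w(y)\phi(x\vee y)\,\mathrm dx\,\mathrm dy=2\int wW\phi\qquad\text{for }\phi\ge0.$$

Pratt's lemma therefore allows passage to the limit. For the means, this gives (A3) with $c_j=\int_1^\infty x^{a_j-1}S(x)\,\mathrm dx=\gamma/\beta_j$.

For $j\le d$ one has $0\le Y_{i,j}\le W(1\vee(X_i^{(n)}/u_n))$, so (7) gives

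$$\sum_i\mathbb E(Y_{i,j}^{2+\eta})\le(2+\eta)\,m_n\int_1^\infty wW^{1+\eta}S_n=\mathrm O(k).$$

The same order holds for the indicators $Y_{i,d+1}$. Lyapunov's theorem thus applies to the vectors $k^{-1/2}(Y_{i,j}-\mathbb E(Y_{i,j}))_{j\le d+1}$, and (A1) holds with a centered Gaussian limit. Using

$$\int_{[1,\infty)^2}x^{a_j-1}y^{a_\ell-1}S(x\vee y)\,\mathrm dx\,\mathrm dy=\frac{\gamma(c_j+c_\ell)}{1-(a_j+a_\ell)\gamma},$$

its covariances are

$$\operatorname{Var}(\Psi)=1-R(1,1),\qquad\operatorname{Cov}(\Theta_j,\Psi)=1-\frac{\beta_jI_1(a_j)}\gamma,$$

$$\operatorname{Cov}(\Theta_j,\Theta_\ell)=1+\frac1{1-(a_j+a_\ell)\gamma}-\frac{\beta_j\beta_\ell I_2(a_j,a_\ell)}{\gamma^2}.$$

By Theorem 1.1(ii), the required limit is

$$\big(\Theta_1-\beta_1(\Psi+\mu),\ldots,\Theta_d-\beta_d(\Psi+\mu),\ \gamma(\Psi+\mu)\big).$$

Its mean is as stated. Expanding its covariances, with $(1-\beta_j)(1-\beta_\ell)=a_ja_\ell\gamma^2$, gives $\Sigma$. ∎
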